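# The optimal Talagrand inequality for SPDEs with monotone coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which transportation inequalities follow from the Krylov–Rozovskii conditions. For a monotone SPDE with bounded diffusion coefficient and deterministic initial value, the law of the solution on a finite time interval satisfies Talagrand's inequality with the cost $d^2/\log(e+1/d)$, where $d$ is the uniform metric. The logarithm cannot be removed: $\mathbf T_2(C)$ fails for an autonomous monotone equation in $\mathbb R^2$ with bounded smooth coefficients. More precisely, a convex cost $c(d)$ is admissible for the whole class if and only if $c(r)=O(r^2)$ at infinity and $\sup_{0<\delta<1}\int_\delta^{\sqrt\delta}c(r)r^{-3}dr<\infty$. A scalar example shows that the known $\mathbf T_1(C)$ property for the class of dissipative locally monotone equations does not extend to any $p>1$.

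**Keywords.** Stochastic partial differential equation, Transportation inequality, Monotonicity condition, Uniform metric, Truncation method.

**Mathematics Subject Classification (2020).** 60E15; 60H15; 60H10.

## 1. Introduction

Let $(E,d)$ be a Polish space. By a *cost function* we mean a continuous nondecreasing map $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$. For probability measures $\nu,\mu$ on $E$, put
$$\mathcal T_c(\nu,\mu)=\inf\mathbb E\,c(d(X,Y)),\qquad W_p(\nu,\mu)=\inf\big(\mathbb E\,d(X,Y)^p\big)^{1/p},$$
where the infima run over all couplings $X\sim\nu$, $Y\sim\mu$. The relative entropy $H(\nu|\mu)$ equals $\int\log\frac{d\nu}{d\mu}\,d\nu$ if $\nu\ll\mu$, and $+\infty$ otherwise.

**Definition 1.1.** We write $\mu\in\mathbf T_p(C)$ if $W_p(\nu,\mu)^2\le 2C\,H(\nu|\mu)$ for all $\nu$. We write $\mu\in\mathbf T_c$ if there is $C<\infty$ such that $\mathcal T_c(\nu,\mu)\le C\,H(\nu|\mu)$ for all $\nu$.

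Talagrand [14] proved $\mathbf T_2(C)$ for Gaussian measures, and Gozlan [5] showed that it is equivalent to dimension-free Gaussian concentration. The inequalities $\mathbf T_c$ are its natural substitutes, because they too pass to product measures, with the summed cost and the same constant [6].

On path space, the usual tool is the coupling given by Girsanov's theorem. With it, Djellout, Guillin and Wu [3] obtained $\mathbf T_2(C)$ in the $L^2$-metric for diffusions with bounded noise under a joint dissipativity condition on the two coefficients. For the uniform metric, see Wu and Zhang [17] and Üstünel [15] on diffusions, and Shang and Zhang [13] on stochastic heat equations. These three papers assume a Lipschitz diffusion coefficient. Slightly weaker inequalities are known in other settings. Riedel [11] obtained $\mathbf T_p(C)$, $p<2$, for equations driven by Gaussian processes. Cattiaux and Guillin [2] bounded $W_2^2$ by the entropy times a logarithmic factor, assuming a Poincaré inequality and Gaussian integrability.

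Li and Wang [9] studied the equation $dX=A(t,X)dt+B(t,X)dW$ in a Gelfand triple, with $B$ bounded and
$$2\langle A(t,v_1)-A(t,v_2),v_1-v_2\rangle+\|B(t,v_1)-B(t,v_2)\|_{\mathcal L_2}^2\le K\|v_1-v_2\|_H^2.\tag{1.1}$$
Their Theorem 2.1 (we refer throughout to the arXiv version) asserts $\mathbf T_2(C)$ in the uniform metric. The Burkholder–Davis–Gundy step of the proof bounds the second term of (1.1), on its own, by the right side. This amounts to assuming that $B$ is Lipschitz in $H$. Condition (1.1) is weaker, since the drift may compensate for the irregularity of $B$. We are thus led to ask: *what is the best transportation inequality that (1.1) itself implies?*

We answer this question for all convex costs. The inequality $\mathbf T_c$ holds in the uniform metric for every equation of this class with deterministic initial value if and only if
$$\sup_{r\ge1}\frac{c(r)}{r^2}<\infty\qquad\text{and}\qquad\sup_{0<\delta<1}\int_\delta^{\sqrt\delta}\frac{c(r)}{r^3}\,dr<\infty.\tag{1.2}$$
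The cost $r^2/\log(e+1/r)$ satisfies (1.2), while $r^2$ does not. Hence [9, Theorem 2.1] needs an additional hypothesis. It is enough to put any factor larger than $1$ in front of the second term of (1.1).

Neither direction follows from the stochastic Gronwall lemma [12]. That argument gives a weak $L^2$ bound for the Girsanov coupling, which handles costs with $\int_0^1c(r)r^{-3}dr<\infty$ and so just misses $r^2/\log(e+1/r)$. We reach (1.2) by cutting the Kantorovich potential into layers and using a different coupling for each layer. In the other direction, the sharpness of the underlying maximal inequalities [4, 12] concerns a given process, whereas we have to rule out every coupling.

Section 2 proves the positive results. Section 3 proves their optimality, and shows that the exponent $1$ in the $\mathbf T_1(C)$ theorem of [9] for locally monotone equations is optimal as well. The counterexamples are finite-dimensional. They identify what the general hypotheses imply, and leave room for stronger inequalities for particular SPDEs.

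## 2. Transportation inequalities for SPDEs with monotone coefficients

### 2.1. SPDEs with monotone coefficients

Let $V\subset H\subset V^*$ be a Gelfand triple, with $V$ a separable reflexive Banach space and duality $\langle\cdot,\cdot\rangle$. Let $W$ be a cylindrical Wiener process on a separable Hilbert space $U$, with its natural filtration. Consider
$$dX_t=A(t,X_t)\,dt+B(t,X_t)\,dW_t,\qquad X_0=x\in H,\tag{2.1}$$
where $A:[0,T]\times V\to V^*$ and $B:[0,T]\times V\to\mathcal L_2(U;H)$ are deterministic and measurable. We assume that, for some $\alpha>1$, $\theta>0$, $K,K_3,K_4\ge0$ and nonnegative $f\in L^1[0,T]$, the following hold for all $t$ and all $v,v_1,v_2\in V$.

- **(H1)** The map $\lambda\mapsto\langle A(t,v_1+\lambda v_2),v\rangle$ is continuous.
- **(H2)** Inequality (1.1) holds.
- **(H3)** $2\langle A(t,v),v\rangle+\|B(t,v)\|_{\mathcal L_2}^2\le f_t-\theta\|v\|_V^\alpha+K_3\|v\|_H^2$.
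- **(H4)** $\|A(t,v)\|_{V^*}\le f_t^{(\alpha-1)/\alpha}+K_4\|v\|_V^{\alpha-1}$.
- **(H5)** $\|B(t,v)\|_{U\to H}^2\le C_B$ for a constant $C_B>0$.

These are the conditions of [9], except that (H5) involves only the operator norm. By [8] and [10, Chapter 4 and Appendix E], equation (2.1) has a unique solution with paths in $C([0,T];H)\cap L^\alpha([0,T];V)$, and uniqueness in law holds. We denote its law on $C([0,T];H)$ by $P^x$ and equip this space with the uniform metric $d$.

### 2.2. The main inequality and the Girsanov coupling

Define $\Lambda>0$ by $\Lambda^2=2TC_B\,e^{1+KT}$.

**Theorem 2.1.** *Assume (H1)–(H5) and let $x\in H$. Let $Q$ be a probability measure on $C([0,T];H)$ with $0<I:=H(Q|P^x)<\infty$.*

*(a) For the cost $c_\Lambda(r)=r^2/\log(e+\Lambda/r)$,*
$$\mathcal T_{c_\Lambda}(Q,P^x)\le 11000\,\Lambda^2I.$$
*More generally, $P^x\in\mathbf T_c$ for every cost function $c$ satisfying (1.2).*

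*(b) For $1\le p<2$,*
$$W_p(Q,P^x)^2\le\frac{5\Lambda^2}{2-p}\,I,\qquad W_2(Q,P^x)^2\le\Lambda^2I\Big(8+\log^+\frac1I\Big).$$

*(c) If (1.1) remains true when its second term is multiplied by $1+\vartheta$, where $\vartheta>0$, then $W_2(Q,P^x)^2\le(2+36/\vartheta)\Lambda^2I$.*

Part (a) is the main assertion, and its numerical constant is not optimized. Part (c) comes from the standard argument of [15, 9]. After enlarging $K$, it covers every $B$ that is Lipschitz in $H$.

We begin with the information that the Girsanov coupling provides.

**Lemma 2.2.** *In the setting of Theorem 2.1 there is a coupling $(X,Y)$ of $(Q,P^x)$ such that $\Delta=d(X,Y)/\Lambda$ satisfies*
$$\mathbb P(\Delta>r)\le\frac I{r^2}\quad(r>0),\qquad\mathbb E[\Delta^2;\Delta>1]\le7I.\tag{2.2}$$
*Under the assumption of part (c), it also satisfies $\mathbb E\Delta^2\le(2+36/\vartheta)I$.*

*Proof.* Let $X$ solve (2.1), and multiply the underlying probability by the density $\frac{dQ}{dP^x}(X)$. All probabilities and expectations below refer to the new measure. By the Girsanov representation of the entropy (see [3, proof of Theorem 5.6] and [9, Lemma 2.2]), there is a predictable $U$-valued process $h$ such that $\widetilde W=W-\int_0^\cdot h_s\,ds$ is a cylindrical Wiener process and
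$$\mathbb E\int_0^T\|h_s\|_U^2\,ds=2I.$$
Let $Y$ solve (2.1) with $\widetilde W$ in place of $W$. Then $X\sim Q$ and $Y\sim P^x$, and $X$ solves the equation for $Y$ with the additional drift $B(t,X_t)h_t$.

Put $\lambda=K+1/T$ and $\bar B_t=B(t,X_t)-B(t,Y_t)$. Define
$$Z_t=e^{-\lambda t}\|X_t-Y_t\|_H^2,\qquad R_t=TC_B\int_0^t\|h_s\|_U^2\,ds,$$
$$N_t=\int_0^te^{-\lambda s}\|\bar B_s\|_{\mathcal L_2}^2\,ds,\qquad M_t=2\int_0^te^{-\lambda s}\langle X_s-Y_s,\bar B_s\,d\widetilde W_s\rangle_H.$$
We apply Itô's formula for the squared norm, in the version with both a $V^*$-valued and an $H$-valued drift [7]. Since
$$2\langle X_t-Y_t,B(t,X_t)h_t\rangle_H\le T^{-1}\|X_t-Y_t\|_H^2+TC_B\|h_t\|_U^2,$$
we obtain
$$Z_t+\vartheta N_t\le R_t+M_t,\tag{2.3}$$
where $\vartheta=0$ if only (H2) is assumed. Write $Z^*=\sup_{t\le T}Z_t$ and $M^*=\sup_{t\le T}|M_t|$. Note that $d(X,Y)^2\le e^{\lambda T}Z^*$ and $e^{\lambda T}\mathbb ER_T=\Lambda^2I$.

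By localization and Fatou's lemma, $\mathbb E[Z_\rho+\vartheta N_\rho]\le\mathbb ER_T$ for every stopping time $\rho\le T$. Stopping when $Z$ first reaches $z$ gives $\mathbb P(Z^*\ge z)\le\mathbb ER_T/z$, which proves the first bound in (2.2).

By (H5), $\langle M\rangle_T\le16C_B\int_0^TZ_t\,dt$. Doob's inequality therefore gives
$$e^{2\lambda T}\,\mathbb E(M^*)^2\le64\,TC_B\,e^{2\lambda T}\,\mathbb ER_T=32\Lambda^4I.$$
As $Z^*\le R_T+M^*$, the Cauchy–Schwarz inequality yields
$$\mathbb E[\Delta^2;\Delta>1]\le I+(32I)^{1/2}\,\mathbb P(\Delta>1)^{1/2}\le7I.$$

Finally, let $\vartheta>0$. Since $\langle M\rangle_T\le4Z^*N_T$, Davis's inequality gives
$$\mathbb EM^*\le6\,\mathbb E(Z^*N_T)^{1/2}\le\tfrac12\mathbb EZ^*+18\,\mathbb EN_T.$$
We already know that $\mathbb EZ^*<\infty$ and $\vartheta\,\mathbb EN_T\le\mathbb ER_T$. Hence $\mathbb EZ^*\le(2+36/\vartheta)\mathbb ER_T$. ∎

### 2.3. A general self-improvement

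The next result does not involve the equation.

**Theorem 2.3.** *Let $\mu$ be a probability measure on a Polish space $(E,d)$. Suppose that every $\nu$ with $I=H(\nu|\mu)<\infty$ admits a coupling $X\sim\nu$, $Y\sim\mu$ for which $\Delta=d(X,Y)$ satisfies (2.2). Let $c$ be a cost function with*
$$c(r)\le r^2\quad(r\ge0),\qquad\int_\delta^{\sqrt\delta}\frac{c(r)}{r^3}\,dr\le1\quad(0<\delta<1).\tag{2.4}$$
*Then $\mathcal T_c(\nu,\mu)\le11000\,H(\nu|\mu)$ for all $\nu$.*

The proof adapts Maz'ya's truncation method for Sobolev inequalities (see [1]). The role of the squared gradient of $\varphi\in C_b(E)$ is played by
$$\mathcal D\varphi(y)=\sup_{x\in E}\{\varphi(x)-\varphi(y)-c(d(x,y))\}.$$
This function is bounded, nonnegative and lower semicontinuous. For an interval $J=(a,b)$, possibly unbounded, write $\varphi_J=(\varphi\vee a)\wedge b$.

**Lemma 2.4.** *If $J_1,J_2,\dots$ are disjoint open intervals, then $\sum_j\mathcal D\varphi_{J_j}\le\mathcal D\varphi$.*

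*Proof.* It suffices to treat finitely many intervals $J_j=(a_j,b_j)$. Fix $y$ and points $x_j$, and put
$$e_j=\varphi_{J_j}(x_j)-\varphi_{J_j}(y)-c(d(x_j,y)).$$
We must show that $\sum_je_j\le\mathcal D\varphi(y)$, so we may discard the indices with $e_j\le0$. If any remain, let $J_k$ be the rightmost remaining interval. Since $e_k>0$, we have $\varphi(x_k)>a_k$ and $\varphi(x_k)>\varphi(y)$. For the other remaining indices, $\varphi_{J_j}(x_j)\le b_j=\varphi_{J_j}(x_k)$. Consequently,
$$\sum_je_j\le\sum_j\big(\varphi_{J_j}(x_k)-\varphi_{J_j}(y)\big)-c(d(x_k,y)).$$
The $j$-th term on the right is the length of $J_j\cap[\varphi(y),\varphi(x_k)]$. These lengths add up to at most $\varphi(x_k)-\varphi(y)$, and the claim follows. ∎

We shall use the following consequence of the first bound in (2.2). For every cost function $c$ and $0<a<b$,
$$\mathbb E[c(\Delta\wedge b);\Delta>a]\le I\Big(\frac{c(a)}{a^2}+\int_a^b\frac{dc(r)}{r^2}\Big)=I\Big(\frac{c(b)}{b^2}+2\int_a^b\frac{c(r)}{r^3}\,dr\Big).\tag{2.5}$$

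**Lemma 2.5.** *Under the assumptions of Theorem 2.3, every $\varphi\in C_b(E)$ with $\mu$-median $0$ satisfies*
$$\int(\varphi^2\wedge1)\,d\mu\le3200\int\mathcal D\varphi\,d\mu.$$

*Proof.* Let $\kappa=1/100$. For $k\ge1$ put $\delta=2^{-k}$, $J_k=(\delta,2\delta)$ and $m_k=\mu(\varphi\ge2\delta)$. Define
$$g=\mathbf 1_{\{\varphi\ge2\delta\}}-\frac{m_k}{\mu(\varphi\le0)}\mathbf 1_{\{\varphi\le0\}},\qquad\nu=(1+\kappa\delta g)\mu.$$
Since $m_k\le\frac12\le\mu(\varphi\le0)$, we have $|g|\le1$ and $\int g^2d\mu\le2m_k$. Thus $\nu$ is a probability measure, and
$$I=H(\nu|\mu)\le\kappa^2\delta^2\int g^2d\mu\le2\kappa^2\delta^2m_k,\qquad\int\varphi_{J_k}\,d(\nu-\mu)=\kappa\delta^2m_k.$$

Take the coupling $(X,Y)$ associated with this $\nu$. The increment $\varphi_{J_k}(X)-\varphi_{J_k}(Y)$ is at most $\delta$, and it can be positive only if $\varphi(X)>\delta$. Hence
$$\varphi_{J_k}(X)-\varphi_{J_k}(Y)\le\mathcal D\varphi_{J_k}(Y)+(c(\Delta)\wedge\delta)\mathbf 1_{\{\varphi(X)>\delta\}}.\tag{2.6}$$
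The event $\{\varphi(X)>\delta\}$ has probability at most $2m_{k+1}$. So the set $\{\Delta\le\kappa\delta\}$ contributes at most $2\kappa^2\delta^2m_{k+1}$ to the expectation of the last term. By (2.2), (2.4) and (2.5), its complement contributes at most
$$\mathbb E\big[c(\Delta\wedge\sqrt\delta);\Delta>\kappa\delta\big]+\delta\,\mathbb P(\Delta>\sqrt\delta)\le\Big(4+2\log\frac1\kappa\Big)I\le14I.$$
Taking expectations in (2.6), we get
$$\kappa4^{-k}m_k\le\int\mathcal D\varphi_{J_k}\,d\mu+2\kappa^24^{-k}m_{k+1}+28\kappa^24^{-k}m_k.$$
Let $S=\sum_{k\ge1}4^{-k}m_k$. Summation gives $(\kappa-36\kappa^2)S\le\sum_k\int\mathcal D\varphi_{J_k}d\mu$, and $\kappa-36\kappa^2\ge1/200$. Therefore
$$\int_{\{\varphi>0\}}(\varphi^2\wedge1)\,d\mu\le16S\le3200\sum_k\int\mathcal D\varphi_{J_k}\,d\mu.$$

For the negative part, use the intervals $-J_k$, define $m_k$ and $g$ from $-\varphi$, and take $\nu=(1-\kappa\delta g)\mu$. Again $\int\varphi_{-J_k}\,d(\nu-\mu)=\kappa\delta^2m_k$. Inequality (2.6) now holds with the event $\{\varphi(Y)<-\delta\}$, whose probability is at most $m_{k+1}$. The rest of the computation is unchanged. Adding the two estimates and applying Lemma 2.4 completes the proof. ∎

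*Proof of Theorem 2.3.* Let $I=H(\nu|\mu)<\infty$. By Kantorovich duality [16, Theorem 5.10], $\mathcal T_c(\nu,\mu)$ is the supremum of $\int\varphi\,d\nu-\int\psi\,d\mu$ over $\varphi,\psi\in C_b(E)$ with $\varphi(x)-\psi(y)\le c(d(x,y))$. This constraint means that $\psi\ge\varphi+\mathcal D\varphi$. It is therefore enough to prove
$$\int\varphi\,d(\nu-\mu)\le\int\mathcal D\varphi\,d\mu+11000\,I,\tag{2.7}$$
and we may assume that $\varphi$ has $\mu$-median $0$.

Write $\varphi=\varphi_1+\varphi_2+\varphi_3$, where the three terms are the truncations to $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$. By Lemma 2.5,
$$v:=\int\varphi_2^2\,d\mu\le3200\int\mathcal D\varphi_2\,d\mu.$$
We use the entropy inequality $\int F\,d\nu\le I+\log\int e^Fd\mu$ twice. Taking $F=10^{-4}\varphi_2$, and using $e^s\le1+s+s^2$ for $|s|\le1$, we find
$$\int\varphi_2\,d(\nu-\mu)\le10^4I+10^{-4}v.\tag{2.8}$$
Taking $F=\mathbf 1_{\{\varphi>1\}}$, we find $\nu(\varphi>1)\le I+2\mu(\varphi>1)$. Hence $\nu(\varphi>1)+\mu(\varphi<-1)\le I+2v$.

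Let $(X,Y)$ be the coupling associated with $\nu$. As in (2.6),
$$(\varphi_1+\varphi_3)(X)-(\varphi_1+\varphi_3)(Y)\le(\mathcal D\varphi_1+\mathcal D\varphi_3)(Y)+\Delta^2\big(\mathbf 1_{\{\varphi(Y)<-1\}}+\mathbf 1_{\{\varphi(X)>1\}}\big).$$
By (2.2), and (2.5) for the cost $r^2$,
$$\mathbb E[\Delta^2;\Delta>10^{-2}]\le(8+2\log100)I\le18I.$$
Splitting according to whether $\Delta\le10^{-2}$, we obtain
$$\int(\varphi_1+\varphi_3)\,d(\nu-\mu)\le\int(\mathcal D\varphi_1+\mathcal D\varphi_3)\,d\mu+10^{-4}(I+2v)+36I.\tag{2.9}$$
Now add (2.8) and (2.9). Since $3\cdot10^{-4}v\le\int\mathcal D\varphi_2\,d\mu$, Lemma 2.4 gives (2.7). ∎

*Proof of Theorem 2.1.* (a) By Lemma 2.2, Theorem 2.3 applies to $P^x$ with the metric $d/\Lambda$. The cost $r^2/\log(e+1/r)$ satisfies (2.4), because
$$\int_\delta^{\sqrt\delta}\frac{dr}{r\log(1/r)}=\log2.$$
This proves the first assertion.

Now let $c$ satisfy (1.2). For $r\le1/4$ we have $2r\le\sqrt r$ and $\int_r^{2r}c(s)s^{-3}ds\ge\frac38c(r)r^{-2}$. It follows that $c(r)\le Lr^2$ for some $L$ and all $r$. Consequently,
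$$\int_\delta^{\sqrt\delta}\frac{c(\Lambda r)}{r^3}\,dr\le\Lambda^2\Big(\int_\delta^{\sqrt\delta}\frac{c(r)}{r^3}\,dr+L|\log\Lambda|\Big).$$
A positive multiple of $c(\Lambda\,\cdot)$ therefore satisfies (2.4), and $P^x\in\mathbf T_c$.

(b) By (2.2),
$$\mathbb E\Delta^p\le\int_0^\infty pr^{p-1}\big(1\wedge Ir^{-2}\big)\,dr=\frac2{2-p}\,I^{p/2},$$
and $(2/(2-p))^{2/p}\le5/(2-p)$ for $1\le p<2$. In the same way, $\mathbb E(\Delta\wedge1)^2\le I(1+\log^+(1/I))$. Adding the second bound in (2.2) gives the estimate for $W_2$.

(c) This is the last assertion of Lemma 2.2. ∎

**Example 2.6.** Consider $du=\partial_x^2u\,dt+b\sin(\partial_xu)\,dW_t$ on $(0,1)$, with Dirichlet conditions and a real Brownian motion $W$. Take $V=W_0^{1,2}(0,1)$ and $H=L^2(0,1)$. For $0<b^2\le2$, conditions (H1)–(H5) hold with $K=0$ and $C_B=b^2$, although $B$ is not Lipschitz in $H$. If $b^2<2$, part (c) gives $\mathbf T_2(C)$. At the critical value $b^2=2$, parts (a) and (b) still apply, with $\Lambda^2=4eT$.

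## 3. Optimality and counterexamples

### 3.1. The admissible costs

By a *planar monotone equation* we mean equation (2.1) with $V=H=\mathbb R^2$, $U=\mathbb R$, $T=1$, and bounded, continuous, time-independent coefficients satisfying (1.1). Such an equation satisfies (H1)–(H5) with $\alpha=2$, and all the hypotheses of [9, Theorem 2.1].

**Theorem 3.1.** *(a) There are a planar monotone equation, an initial point $x$ and a constant $\kappa>0$ with the following properties.*

1. *For every convex cost function $c$, we have $P^x\in\mathbf T_c$ if and only if (1.2) holds.*
2. *If $1\le p<2$ and $P^x\in\mathbf T_p(C)$, then $C\ge\kappa^2/(2-p)$.*
3. *For every small $\varepsilon>0$ there is $Q$ with $H(Q|P^x)\le\varepsilon^2$ and $W_2(Q,P^x)^2\ge\kappa^2\varepsilon^2\log(1/\varepsilon)$.*

*(b) For every convex cost function $c$ violating (1.2), there are a planar monotone equation with $C^\infty$ coefficients and a point $x$ such that $P^x\notin\mathbf T_c$. In particular, this holds for $c(r)=r^2$.*

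Thus the class of convex costs in Theorem 2.1(a) is optimal, and so are both orders of growth in Theorem 2.1(b).

The solution will be the image of a time-changed Brownian motion under a moving change of variables whose squared derivative solves the heat equation. This makes the monotonicity condition an equality at the infinitesimal level. It also stretches intervals of length $z$ to length of order $\sqrt z$, at every scale $z$ in turn, and the uniform metric records all these scales.

### 3.2. A family of monotone equations

Fix a sequence $(\tau_n)_{n\ge1}$ in $[0,1]$, and let $\gamma_w(y)=(2\pi w)^{-1/2}e^{-y^2/(2w)}$. For $0<\tau<e$ and $y\in\mathbb R$, set
$$u_n=4^{-n}\gamma_{\tau+\tau_n}(y-n),\qquad u=1+\sum_{n\ge1}u_n,\qquad g=\sqrt u,\qquad q_j=\frac{\partial_y^ju}{u},$$
$$G(\tau,y)=y+\int_{-\infty}^y(g-1)\,dy',\qquad F(\tau,y)=\frac18\int_{-\infty}^yg\,q_1^2\,dy'.$$
The integrands and their derivatives have Gaussian decay at $-\infty$, so we may differentiate under the integrals. Since $G_y=g\ge1$, each $G(\tau,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. From $u_\tau=\frac12u_{yy}$ we get
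$$g_y=\tfrac12gq_1,\qquad g_\tau=\tfrac14gq_2,\qquad g_\tau-\tfrac12g_{yy}=\tfrac18gq_1^2,\qquad G_\tau-\tfrac12G_{yy}=F.\tag{3.1}$$

For $s<1$ put
$$\tau(s)=\exp\Big(1-\frac1{1-s}\Big),\qquad a(s)=\frac{\sqrt{\tau(s)}}{1-s},$$
and let both vanish for $s\ge1$. These functions are smooth on $\mathbb R$, with $\tau(0)=1$ and $\tau'=-a^2$. Define $\sigma$ and $\beta$ on $\mathbb R^2$ by
$$\sigma(s,r)=a(s)\,g(\tau(s),y),\qquad\beta(s,r)=-a(s)^2F(\tau(s),y),\qquad\text{where }r=G(\tau(s),y),\tag{3.2}$$
for $s<1$, and by $\sigma=\beta=0$ for $s\ge1$. Finally, let
$$A(s,r)=(1,\beta(s,r)),\qquad B(s,r)=(0,\sigma(s,r)),\qquad x=(0,G(1,0)).$$

**Lemma 3.2.** *These coefficients define a planar monotone equation. They are $C^\infty$ if all $\tau_n$ are positive. The solution starting at $x$ is*
$$X_t=\big(t,G(\tau(t),\xi_t)\big)\quad(0\le t<1),\qquad\xi_t=\int_0^ta(s)\,dW_s.\tag{3.3}$$

*Proof.* Write $\Psi\prec\tau^b$ if, for every $\eta>0$, we have $|\Psi|\le C_\eta\tau^{b-\eta}$ uniformly in $0<\tau<e$ and $y\in\mathbb R$. Since $(1-s)^{-1}=\log(e/\tau(s))$, we have $a,a'\prec\tau^{1/2}$. Clearly $g\prec\tau^{-1/4}$.

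Let $j\ge1$, $w=\tau+\tau_n$ and $\zeta=(y-n)/\sqrt w$. Then $|\partial_y^ju_n|=w^{-j/2}|\mathrm{He}_j(\zeta)|\,u_n$, where $\mathrm{He}_j$ is a Hermite polynomial. For $0<\eta<1$ we have $u\ge u_n^{1-\eta}$, and also $g\ge\sqrt{u_n}$. These inequalities give
$$\frac{|\partial_y^ju_n|}{u}\le C_{j,\eta}\,4^{-n\eta}w^{-(j+\eta)/2},\qquad\int_{\mathbb R}\frac{|\partial_y^ju_n|}{g}\,dy\le C_j\,2^{-n}w^{1/4-j/2}.$$
Summing over $n$ and using $w\ge\tau$, we obtain
$$q_j\prec\tau^{-j/2},\qquad\int_{\mathbb R}g|q_j|\,dy\le C_j\,\tau^{1/4-j/2}.$$
By (3.1) and the identity $\partial_\tau(gq_1^2)=gq_1(q_3-\frac34q_1q_2)$, it follows that
$$G_\tau\prec\tau^{-3/4},\qquad F\prec\tau^{-3/4},\qquad F_\tau\prec\tau^{-7/4}.$$
In particular $\sigma,\beta\prec\tau^{1/4}$. So both functions are bounded and continuous on $\mathbb R^2$.

For $s<1$, differentiating (3.2) in $y$ gives $\sigma_r=\frac12aq_1$ and $\beta_r=-\frac18a^2q_1^2$. Hence
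$$2\beta_r+\sigma_r^2=0,\qquad\sigma_r,\beta_r\prec\tau^0.\tag{3.4}$$
Differentiating (3.2) in $s$ at fixed $y$ gives
$$\sigma_s=a'g-\tfrac14a^3gq_2+a^2G_\tau\sigma_r\prec\tau^{1/4},\qquad\beta_s=-2aa'F+a^4F_\tau+a^2G_\tau\beta_r\prec\tau^{1/4}.$$
Thus $\sigma_s$, $\beta_s$ and $\sigma_s\sigma_r$ are bounded. By (3.4), there is $K$ such that, on $\{s<1\}$ and for all $k=(k_1,k_2)\in\mathbb R^2$,
$$2\langle DA\,k,k\rangle+|DB\,k|^2=\sigma_s^2k_1^2+2(\beta_s+\sigma_s\sigma_r)k_1k_2\le K|k|^2.$$
Integration along a segment and Jensen's inequality give (1.1) on $\{s<1\}$, and by continuity on $\{s\le1\}$. On $\{s\ge1\}$ the coefficients are constant, so (1.1) is trivial there.

It remains to consider $v_1\in\{s<1\}$ and $v_2\in\{s>1\}$. Let $v_0=v_1+\lambda(v_2-v_1)$ be the point of the segment with $s=1$. The coefficients agree at $v_0$ and $v_2$. Dividing (1.1) for $(v_1,v_0)$ by $\lambda\in(0,1)$ gives
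$$2\langle A(v_1)-A(v_2),v_1-v_2\rangle+\lambda^{-1}|B(v_1)-B(v_2)|^2\le K\lambda|v_1-v_2|^2,$$
which implies (1.1) for $(v_1,v_2)$.

Suppose now that all $\tau_n$ are positive. Then each $u_n$ is smooth up to $\tau=0$. For $|y-n|\ge1$, each derivative of $u_n$ is bounded by $C4^{-n}e^{-|y-n|}$, with $C$ depending only on the order of the derivative. Hence $g$, $G$ and $F$ are smooth on $[0,e)\times\mathbb R$. The map $(s,y)\mapsto(s,G(\tau(s),y))$ is then a diffeomorphism of $\mathbb R^2$, and (3.2) holds everywhere. So $\sigma$ and $\beta$ are smooth.

Finally, Itô's formula and (3.1) give $dG(\tau(t),\xi_t)=-a^2F\,dt+ag\,dW_t$ for $t<1$. Together with pathwise uniqueness, this proves (3.3). ∎

### 3.3. A lower bound for all couplings

Let $P^x$ be the law of the process in Lemma 3.2.

**Lemma 3.3.** *For each $n\ge1$ there are $\kappa_n,z_n\in(0,\frac12]$, independent of the sequence $(\tau_k)$, with the following property. If $0<\varepsilon\le z_n$ and $\tau_n\le\varepsilon^2$, there is $Q$ with $H(Q|P^x)\le\varepsilon^2$ such that, for every convex cost function $c$,*
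$$\mathcal T_c(Q,P^x)\ge2\kappa_n^2\varepsilon^2\int_{\kappa_n\varepsilon}^{\kappa_n\sqrt\varepsilon}\frac{c(r)}{r^3}\,dr.\tag{3.5}$$

*Proof.* The variable $\xi_1$ is standard Gaussian. Put $m=\mathbb P(\xi_1>n)$ and $S=\mathbf 1_{\{\xi_1>n\}}-m$. Let $Q$ be the law of $X$ under $(1+\varepsilon S)\mathbb P$. Then $H(Q|P^x)\le\varepsilon^2\mathbb ES^2\le\varepsilon^2$.

Let $(X',X'')$ be any coupling of $(Q,P^x)$, and put $\Delta=d(X',X'')$. This variable is integrable, because the coefficients and the density are bounded. Let $\Delta^*$ be its nonincreasing rearrangement on $(0,1)$, and let $\Phi(z)=\int_0^z\Delta^*$. The function $\Phi$ is concave and nondecreasing. Moreover, for every event $\Gamma$ with $\mathbb P(\Gamma)\le z$ and every $\ell>0$,
$$\mathbb E[\Delta;\Gamma]\le\Phi(z),\qquad\ell\min\{z,\mathbb P(\Delta>\ell)\}\le\Phi(z).\tag{3.6}$$

*Step 1: one scale.* Let $\varepsilon\le z\le\frac12$, and choose $t$ with $\tau(t)=z^2$. Since $z^2\le z^2+\tau_n\le2z^2$, we have $u(z^2,y)\ge4^{-n}/(9z)$ for $|y-n|\le z$. Therefore
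$$|G(z^2,n\pm z)-G(z^2,n)|\ge2\ell,\qquad\ell:=\tfrac16\,2^{-n}\sqrt z.\tag{3.7}$$
For a path $\omega=(\omega^1,\omega^2)$, define
$$L(\omega)=\omega^2(t)-G(z^2,n),\qquad\psi(\omega)=\big((L(\omega)/\ell)\vee(-1)\big)\wedge1.$$
By (3.3) and (3.7), $\psi(X)=\operatorname{sgn}(\xi_1-n)$ outside the event $\{|\xi_1-n|\le z+|\xi_1-\xi_t|\}$. As $\xi_1-\xi_t\sim N(0,z^2)$, the probability of this event tends to $0$ with $z$, and it does not depend on $(\tau_k)$. Choose $z_n\le\frac12$ so that it is at most $m/4$ whenever $z\le z_n$. Since $\mathbb E[S\operatorname{sgn}(\xi_1-n)]=2m(1-m)\ge m$, we get, for $\varepsilon\le z\le z_n$,
$$\mathbb E[\psi(X')-\psi(X'')]=\varepsilon\,\mathbb E[S\psi(X)]\ge\varepsilon m/2.$$

On the other hand,
$$\psi(X')-\psi(X'')\le\frac\Delta\ell\,\mathbf 1_{\{|L(X'')|<2\ell\}}+2\cdot\mathbf 1_{\{\Delta>\ell\}}.$$
The variable $\xi_t$ is Gaussian with variance at least $3/4$. So (3.7) gives $\mathbb P(|L(X'')|<2\ell)\le\mathbb P(|\xi_t-n|<z)\le z$. By (3.6),
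$$\varepsilon m/2\le\Phi(z)/\ell+2\,\mathbb P(\Delta>\ell).$$
If $\mathbb P(\Delta>\ell)\le z$, the right side is at most $3\Phi(z)/\ell$. Otherwise $\Phi(z)\ge z\ell\ge\varepsilon\ell$. In both cases,
$$\Phi(z)\ge\frac{m2^{-n}}{36}\,\varepsilon\sqrt z\qquad(\varepsilon\le z\le z_n).$$

*Step 2: all scales together.* Put $\kappa_n=m2^{-n}\sqrt{z_n}/72$. By monotonicity, $\Phi(z)\ge2\kappa_n\varepsilon\sqrt z$ for $\varepsilon\le z\le1$. By concavity, $\Phi(z)\ge2\kappa_nz\sqrt\varepsilon$ for $z\le\varepsilon$. Hence
$$\Phi(z)\ge\int_0^z\rho(z')\,dz'\quad(0\le z\le1),\qquad\text{where }\rho(z)=\frac{\kappa_n\varepsilon}{\sqrt{z\vee\varepsilon}}.$$
We conclude by the classical majorization argument. As $\rho$ is nonincreasing, for every $b\ge0$,
$$\mathbb E(\Delta-b)^+=\sup_{0\le z\le1}\big(\Phi(z)-bz\big)\ge\int_0^1(\rho(z)-b)^+dz.$$
Every convex cost function is a positive mixture of the functions $(\,\cdot-b)^+$. Thus $\mathbb E\,c(\Delta)\ge\int_\varepsilon^1c(\kappa_n\varepsilon/\sqrt z)\,dz$. The substitution $r=\kappa_n\varepsilon/\sqrt z$ gives (3.5). ∎

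*Proof of Theorem 3.1.* Let $c$ be a convex cost function. We first make two observations.

Suppose that the first condition in (1.2) fails. Let $Q_r$ be the law of $X$ under $e^{r\xi_1-r^2/2}\,\mathbb P$, so that $H(Q_r|P^x)\le r^2/2$. This change of measure shifts the law of $\xi_t$ by $r(1-\tau(t))$. Since $G_y\ge1$, the mean of the second coordinate at time $t$ increases by at least that amount. Letting $t\uparrow1$ gives $W_1(Q_r,P^x)\ge r$, and Jensen's inequality gives $\mathcal T_c(Q_r,P^x)\ge c(r)$. So $P^x\notin\mathbf T_c$, whatever the sequence $(\tau_n)$.

Suppose instead that the second condition in (1.2) fails. We claim that, for every $\kappa\in(0,1]$,
$$\limsup_{\varepsilon\downarrow0}\int_{\kappa\varepsilon}^{\kappa\sqrt\varepsilon}\frac{c(r)}{r^3}\,dr=\infty.\tag{3.8}$$
Indeed, the integral in (1.2) must be unbounded as $\delta\downarrow0$. The interval $[\delta,\sqrt\delta]$ is covered by the three intervals $[b,b^{3/4}]$ with $b=\delta,\delta^{3/4},\delta^{9/16}$. If $b\le\kappa^2$ and $\varepsilon=b/\kappa$, then $[b,b^{3/4}]\subset[\kappa\varepsilon,\kappa\sqrt\varepsilon]$. This proves (3.8).

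(a) Take all $\tau_n=0$ and $\kappa=\kappa_1$. Then Lemma 3.3 applies with $n=1$ for every $\varepsilon\le z_1$. Property 1 follows from Theorem 2.1(a), the two observations and (3.5). Property 3 is (3.5) for $c(r)=r^2$. For $c(r)=r^p$, inequality (3.5) reads
$$W_p(Q,P^x)^p\ge\frac{2(\kappa\varepsilon)^p}{2-p}\big(1-\varepsilon^{1-p/2}\big).$$
If $P^x\in\mathbf T_p(C)$, letting $\varepsilon\downarrow0$ gives $2C\ge\kappa^2(2/(2-p))^{2/p}\ge2\kappa^2/(2-p)$. This is property 2.

(b) If the first condition in (1.2) fails, take all $\tau_n=1$. Otherwise, use (3.8) to choose $\varepsilon_n\in(0,z_n]$ such that the right side of (3.5), with $\varepsilon=\varepsilon_n$, is at least $n\varepsilon_n^2$. Then set $\tau_n=\varepsilon_n^2$. This choice is legitimate because $\kappa_n$ and $z_n$ do not depend on $(\tau_k)$. Lemma 3.3 provides measures $Q_n$ with
$$H(Q_n|P^x)\le\varepsilon_n^2,\qquad\mathcal T_c(Q_n,P^x)\ge n\varepsilon_n^2.$$
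Hence $P^x\notin\mathbf T_c$. In both cases the coefficients are smooth by Lemma 3.2. ∎

### 3.4. Locally monotone drifts

Li and Wang [9, Theorem 3.1] also prove $\mathbf T_1(C)$ on $L^2([0,T];V)$ for dissipative locally monotone equations with bounded noise. There the constant $K$ in (1.1) is replaced by a function of $v_2$ bounded by $C(1+\|v_2\|_V^2)(1+\|v_2\|_H^{\beta})$, for some $\beta\ge0$. In this class the exponent $1$ cannot be raised.

**Proposition 3.4.** *There is a scalar equation with time-dependent coefficients and $X_0=0$ which satisfies all the hypotheses of [9, Theorem 3.1], and whose law on $L^2([0,2];\mathbb R)$ satisfies $\mathbf T_p(C)$ for no $p>1$ and no $C<\infty$.*

*Proof.* Let $b(z)$ be the truncation of $(1+z^4)\sin2\pi z$ to $[-1,1]$. Set $V=H=U=\mathbb R$ and
$$A(t,v)=-v+\mathbf 1_{\{t>1\}}e^{-t}b(e^tv),\qquad B(t,v)=\mathbf 1_{\{t\le1\}}e^{-t}.$$
We have $|b(z)-b(z')|\le C(1+z^4)|z-z'|$. This follows from the bound on the derivative when $|z-z'|\le1$, and from $|b|\le1$ otherwise. Hence local monotonicity holds with $\beta=2$. Moreover $|A(t,v)|^2\le2+2v^2$ and $2vA(t,v)+B(t,v)^2\le2-v^2$. So the remaining hypotheses hold with $\alpha=2$, $\theta=1$ and $K_3=0$.

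The process $Z_t=e^tX_t$ is a Brownian motion on $[0,1]$ and solves $\dot Z=b(Z)$ on $[1,2]$. Each integer $n\ge1$ is an equilibrium of this ODE. As long as $w=|Z-n|\le\frac14$, we have $\dot w\ge1\wedge n^4w$. Put $\delta_n=e^{-n^4/2}$. If $w\ge\delta_n$ at time $1$, then $w\ge n^{-4}\wedge\frac14$ at time $3/2$, and $w\ge\frac14$ at time $2$. Consequently,
$$\mathbb P\big(|Z_2-n|<\tfrac14\big)\le\mathbb P\big(|Z_1-n|<\delta_n\big)\le\delta_n.$$

Let $m=\mathbb P(Z_2>n)=\mathbb P(Z_1>n)$ and $\varepsilon=4\delta_n/m$. For large $n$ we have $m\ge e^{-n^2}$ and $\varepsilon<1$. Let $Q_n$ have density $1+\varepsilon(\mathbf 1_{\{Z_2>n\}}-m)$ with respect to the law $P^0$ of $X$. Then
$$H(Q_n|P^0)\le\varepsilon^2,\qquad Q_n(Z_2>n)\ge m+2\delta_n,\qquad P^0\big(Z_2>n-\tfrac14\big)\le m+\delta_n.$$
Under any coupling, the two values of $Z_2$ therefore differ by at least $\frac14$ with probability at least $\delta_n$. Both $Z$-paths are $1$-Lipschitz on $[1,2]$, so on this event they differ by at least $\frac18$ throughout $[2-\frac1{16},2]$. The $L^2$-distance between the two $X$-paths is then at least $e^{-2}/32$. For $p>1$ we conclude that
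$$\frac{W_p(Q_n,P^0)}{\sqrt{H(Q_n|P^0)}}\ge\frac{e^{-2}}{128}\exp\Big(\Big(1-\frac1p\Big)\frac{n^4}2-n^2\Big)\longrightarrow\infty.\qquad∎$$
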